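\documentclass[oneside]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{obs}{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Markovian Network Interdiction and\\ the Unique Games Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Network Interdiction, Markov Chain, Unreactive Evader, Unique Games,
Hardness of Approximation}

\begin{abstract}
In Unreactive Markovian Evader interdiction (UME), sensors are placed on a
network to intercept evaders who follow Markov chains. Deciding whether $B$
sensors can guarantee capture is known to be polynomial for one evader and
NP-hard for two. Here we show that with two evaders it is hard even to
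distinguish guaranteed capture from capture with probability at most
$1-1/e+\eps$. Neither the constant nor the number of evaders can be lowered.
For every fixed number $k\ge2$ of evaders we also determine what extra sensors
can buy when $B$ sensors are known to suffice. With $\lambda B$ sensors, the
best escape probability attainable in polynomial time is $e^{-\lambda}$ for
$\lambda\le k-1$. For $k-1\le\lambda\le k$ it is $(k-\lambda)e^{-(k-1)}$,
provided that the budget is counted in expectation. The lower bounds are
reductions from Unique Games. They assume P$\ne$NP and use the Unique Games
Conjecture, a proof of which appeared in a 2026 preprint.
\end{abstract}

\maketitle

\section{Introduction}

An interdictor has a limited supply of sensors and wants to intercept traffic
that moves through a network. The traffic might be contraband on a road system
or packets on a computer network. Often its route is uncertain, but does not
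depend on where the sensors are. Modeling each ``evader'' as a Markov chain then
gives the Unreactive Markovian Evader interdiction problem (UME) of Gutfraind,
Hagberg and Pan \cite{GHP} (see also \cite{BKX}).

An instance consists of a directed graph $G(V,E)$, a budget $B\ge1$ and $k$
evaders. Evader $i$ has a source distribution $\mathbf a^{(i)}$, a transition
matrix $\mathbf M^{(i)}$, a target node at which he stops, and a weight
$w^{(i)}>0$, with $\sum_i w^{(i)}=1$. Throughout the paper, sensors have unit
cost and are perfect: a sensor at a node captures every evader who leaves that
node. For $Q\subseteq V$, let $1-J^{(i)}(Q)$ be the probability that evader $i$
escapes, that is, reaches his target despite sensors on $Q$. The task is to
maximize
\[
\langle J(Q)\rangle=\sum_{i=1}^k w^{(i)}J^{(i)}(Q)
\qquad\text{subject to } |Q|\le B .
\]
Call the instance \emph{perfectly interdictable} if the maximum is $1$.

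Gutfraind and Ahmadizadeh \cite{GA} proved that recognizing perfectly
interdictable instances is NP-hard with two evaders. Johnson and Gutfraind
\cite{JG} showed that with one evader this question is a minimum cut problem,
although maximizing $J$ remains NP-hard. The greedy algorithm approximates UME
within $1-1/e$ \cite{GHP,NWF}. That ratio is optimal when the number of evaders
is unbounded \cite{Feige,JG}, but the reduction spends one evader on each element
of a covering problem.

Two other lines of work apply to a bounded number of evaders. Influence
maximization in the linear threshold model on an acyclic graph is a one-evader
problem, by the live-edge description in \cite{KKT}. Liu and Tao \cite{LT} proved
it hard to approximate within some unspecified constant. Also, capturing $k$
evaders with certainty is a form of directed multicut with $k$ terminal pairs.
Lee \cite{Lee} and Chekuri and Madan \cite{CM} proved that multicut problem hard
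to approximate within any factor below $k$, assuming the Unique Games Conjecture.
Their theorems concern the survival of at least one path, rather than the
probability of escape.

These results leave a practical hope. Perhaps, when there are few evaders and $B$
sensors suffice, an efficient algorithm can capture nearly all of the traffic, at
least if it is given a few more sensors. We show that this is not so. Define the
convex, nonincreasing function
\begin{equation}\label{eq:phi}
\varphi_k(\lambda)=
\begin{cases}
e^{-\lambda}, & 0\le\lambda\le k-1,\\
(k-\lambda)\,e^{-(k-1)}, & k-1\le\lambda\le k,\\
0, & \lambda\ge k .
\end{cases}
\end{equation}
The next section proves, by a reduction from Unique Games, that for each fixed
$k\ge2$ it is hard to tell perfectly interdictable instances from instances in
which every set $Q$ lets the evaders escape with probability at least
$\varphi_k(|Q|/B)-\eps$. For two evaders and $|Q|\le B$, this strengthens the
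theorem of \cite{GA} from a gap of ``$1$ versus less than $1$'' to the optimal
gap of ``$1$ versus $1-1/e+\eps$''. The whole curve \eqref{eq:phi} is attained by
the greedy algorithm, by minimum cuts, or, when $k-1<\lambda<k$, by a random
choice between the two that meets the budget in expectation.

\section{Perfectly interdictable UME with $k\ge2$ evaders is hard to approximate}

The source problem is Unique Games \cite{Khot}. A \emph{unique game} with $R$
labels consists of a bipartite graph with sides $U$ and $U'$, a rational
probability distribution on its edges, and a permutation $\pi_e$ of
$[R]=\{1,\dots,R\}$ for each edge $e$. A labeling $\ell:U\cup U'\to[R]$ satisfies
$e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. The \emph{value} of the game is the
largest probability with which a labeling satisfies a random edge.

\begin{itemize}
\item[(UG)] For every $\delta\in(0,1/2)$ there is an $R$ such that it is NP-hard
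to distinguish unique games with $R$ labels and value at least $1-\delta$ from
those with value at most $\delta$.
\end{itemize}

This is Khot's conjecture, and it is the main theorem of the preprint
\cite{UGT}. The reduction below is proved without (UG), which is needed only to
conclude NP-hardness.

The idea is that sensors can be spent in two ways. If they are scattered thinly,
they work against all the evaders at once, but do no better than the Poisson
escape probability $e^{-\lambda}$. If they are concentrated into a barrier, they
can stop one evader without waste. We arrange that a barrier for one evader is
almost never met by the others. For $k=2$, picture a rectangle that has long
rows, and vastly more rows than columns. Evader 1 crosses one random row, while
evader 2 visits one random point of every row. A full row stops evader 2, but
evader 1 hardly ever sees it. A full column stops evader 1, but is far more than
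is needed against evader 2. The unique game adds a third way to spend sensors,
namely a barrier common to all the evaders, which exists only if the game has a
good labeling.

Several ingredients are borrowed. Encoding a label as a coordinate, and decoding
it through influences, follows \cite{KKMO}. Using that coordinate as a counter,
and paying separately for the rare moves on which the counter fails, is in the
spirit of the tests in \cite{BK,Svensson,Lee}.

We also use two published inequalities. Call $s,s'\in\Omega^R$
\emph{$\rho$-correlated} if $s$ is uniform and $s'$ is obtained by redrawing each
entry of $s$ uniformly, independently with probability $1-\rho$.

\begin{itemize}
\item[(F1)] (Hypercontractivity \cite[Chapter 10]{OD}.) For every finite set
$\Omega$ and $\gamma\in(0,1)$ there is a $\beta'\in(1/2,1)$ with the following
property. For all $R$, all $S,S'\subseteq\Omega^R$ and all $\rho$-correlated
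$y,y'$ with $0\le\rho\le1-\gamma$,
\[
\Pr[y\in S,\ y'\in S']\le\bigl(\Pr[y\in S]\,\Pr[y'\in S']\bigr)^{\beta'} .
\]
\item[(F2)] (\cite[Theorem 3.1]{DMR}, building on \cite{MOO}.) For every finite
$\Omega$, $\rho\in(0,1)$ and $\zeta>0$ there is a $D\ge1$ with the following
property. For all $R$, each $F:\Omega^R\to[0,1]$ has a list
$\Lambda(F)\subseteq[R]$ of at most $D$ coordinates, such that permuting the
variables of $F$ permutes its list in the same way, and such that for
$\rho$-correlated $s,s'$,
\[
\Lambda(F)\cap\Lambda(F')=\emptyset\quad\Longrightarrow\quad
\E[F(s)F'(s')]\le(\E F\cdot\E F')^{1/(1+\rho)}+\zeta .
\]
\end{itemize}

In (F2) the list consists of the coordinates of large low-degree influence. The
bound in \cite{DMR} is a Gaussian quadrant probability plus $\zeta$, and that
probability is at most $(\E F\cdot\E F')^{1/(1+\rho)}$ by Gaussian
hypercontractivity \cite[Chapter 11]{OD}. Both facts will be combined with
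H\"older's inequality in the form
\begin{equation}\label{eq:holder}
\int(ab)^{\beta}\le\Bigl(\int ab\Bigr)^{2\beta-1}
\Bigl(\int a\int b\Bigr)^{1-\beta}
\qquad(a,b\ge0,\ \tfrac12<\beta<1).
\end{equation}

First we record what the known algorithms \cite{GHP,JG} achieve. A \emph{lottery}
is an explicitly listed probability distribution on sensor sets.

\begin{lem}\label{lem:alg}
Given a perfectly interdictable instance with $k$ evaders, one can find in
polynomial time:
\begin{enumerate}
\item for any integer $n\ge0$, a set of at most $n$ nodes with
$\langle J\rangle\ge1-e^{-n/B}$;
\item a set of at most $kB$ nodes with $\langle J\rangle=1$;
\item for any rational $\lambda\ge0$, a lottery with $\E|Q|\le\lambda B$ and
$\E\langle J(Q)\rangle\ge1-\varphi_k(\lambda)$.
\end{enumerate}
\end{lem}

\begin{proof}
Every escaping trajectory meets an optimal set, which has at most $B$ nodes. So
each greedy step multiplies the escape probability by at most $1-1/B$, which
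gives (1). For (2), separate the sources of each evader from his target by a
minimum node cut in the graph of his possible moves. Each of the $k$ cuts has at
most $B$ nodes.

For (3), suppose that $\lambda\le k-1$ and write $\lambda B=n+\theta$ with $n$ an
integer and $0\le\theta<1$. Make $n$ greedy steps, and one more with probability
$\theta$. The expected escape probability is at most
$(1-1/B)^n(1-\theta/B)\le e^{-\lambda}$. If $k-1<\lambda<k$, use (1) with
$n=(k-1)B$ with probability $k-\lambda$, and use (2) otherwise. If
$\lambda\ge k$, use (2).
\end{proof}

\begin{thm}\label{thm:main}
Fix an integer $k\ge2$ and $\eps\in(0,1/3)$. There is a $\delta\in(0,1/2)$ such
that, for each fixed $R$, a unique game with $R$ labels can be transformed in
polynomial time into a UME instance with the following properties. The graph is
acyclic, and the $k$ evaders have equal weights and a common target.
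\begin{itemize}
\item[\textup{YES:}] If the game has value at least $1-\delta$, then some set of
at most $B$ nodes has $\langle J\rangle=1$.
\item[\textup{NO:}] If the game has value at most $\delta$, then every set $Q$ of
nodes has
\[
\langle J(Q)\rangle\le1-\varphi_k(|Q|/B)+\eps .
\]
\end{itemize}
Given \textup{(UG)}, these two kinds of instance are therefore NP-hard to
distinguish. In particular, given \textup{(UG)}, with two evaders it is NP-hard
to distinguish optimum $1$ from optimum at most $1-1/e+\eps$.
\end{thm}

\noindent\emph{Proof:} We may assume that $1/\eps$ is an integer. It suffices to
prove the NO case with error $O(\eps)$, where the implied constant depends only
on $k$. The instance is built in Steps 1--5 and analyzed in Claims 1--4.

\step{Step 1: Constants.}
Put $\rho=1-\eps^4$, $\beta=1/(1+\rho)$ and $m_0=N_0=1$. For $i=1,\dots,k$ in
turn, choose $\eta_i\in(0,1)$ and then an integer multiple $m_i$ of $m_{i-1}$ so
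that
\begin{equation}\label{eq:const}
N_{i-1}\,\eta_i^{2\beta-1}\le\eps^3,\qquad m_i\eta_i\ge1/\eps ,
\end{equation}
and put $N_i=m_iN_{i-1}$. Let $L=N_k$ and $K_i=L/N_{i-1}$, so $K_i\ge2$. Finally
set
\[
\zeta=\frac{\eps^3}{L^2},\qquad n_1=\frac1\zeta,\qquad
n_i=2Ln_{i-1}\quad(2\le i\le k),\qquad \gamma=\frac{\eps^2}{6Ln_k}.
\]
The constant $\delta\le\gamma$ will be fixed in Claim~\ref{cl:light}. None of
these numbers depends on $R$ or on the game.

\step{Step 2: Routes.}
The \emph{positions} are the integers $0,\dots,m_kL-1$. Partition them into
consecutive intervals of length $N_i$, called \emph{$i$-cells} ($0\le i\le k$).
Partition them also into consecutive intervals of length $m_iL$, called
\emph{$i$-routes} ($1\le i\le k$). An $i$-route consists of $K_i$ $i$-cells, and
it is a union of $l$-cells for every $l$.

Evader $i$ chooses a uniformly random $i$-route. In each $i$-cell of this route
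he independently chooses one of its $m_i$ $(i-1)$-cells uniformly. He visits the
$L$ positions of the chosen cells in increasing order.

\begin{obs}\label{obs:routes}
Each evader visits each position with probability $1/m_k$. Suppose evader $l\ne
i$ enters an $i$-cell. He then visits $N_i$ of its positions if $l>i$, and
$N_i/m_l$ of them if $l<i$. Both numbers are at least $m_i$. Hence he enters a
given $i$-cell with probability at most $N_i/(m_im_k)$.
\end{obs}

\step{Step 3: States.}
For a position $x$, let $r_i(x)=x\bmod N_{i-1}$. Consider tuples $z=(x,u,y,s)$
in which $x$ is a position, $u\in U$, $y=(y^1,\dots,y^k)$ and
$s=(s^1,\dots,s^k)$, with
\[
y^i\in\{1,\dots,K_i-1\}^R,\qquad s^i\in\{0,\dots,L-1\}^R .
\]
Define a distribution $\mu$ on them. Draw $x$ and $y$ uniformly and let $u$ be
the endpoint in $U$ of a random edge, all independently. Then, independently for
each $j\in[R]$:
\begin{itemize}
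\item with probability $1/L$, set $s^i_j=r_i(x)$ for all $i$, and say that $j$
\emph{rings} at $z$;
\item otherwise, draw the $s^i_j$ independently, each uniformly from
$\{0,\dots,L-1\}\setminus\{r_i(x)\}$.
\end{itemize}
The \emph{states} are the tuples in the support of $\mu$. Under $\mu$, each
single vector $s^i$ is uniform and independent of $(x,u,y)$.

The \emph{countdown} of the pair $(y^i_j,s^i_j)$ is $0$ if $s^i_j<N_{i-1}$, and
is $y^i_j$ otherwise. Each value in $\{0,\dots,K_i-1\}$ is the countdown of
exactly $(K_i-1)N_{i-1}$ pairs. Write $Y^i=(u,y^i,y^{i+1},\dots,y^k)$.

\step{Step 4: Motion between states.}
Evader $i$ carries a \emph{memory} $(Y^i,s^i)$, which initially has its law under
$\mu$. A \emph{shuffle} changes the memory as follows. Choose a random edge
$e=(u,v)$ conditioned on $u$, and then a random edge $e'=(u',v)$ conditioned on
$v$. Replace $u$ by $u'$, and in every vector of the memory move entry $j$ to
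place $\pi_{e'}^{-1}(\pi_e(j))$. Then, independently for each $j$ with
probability $\gamma$, redraw $(y^i_j,\dots,y^k_j)$ uniformly.

In each $i$-cell of his route the evader performs one \emph{round}, using fresh
randomness in every operation:
\begin{enumerate}
\item[(a)] Make $g$ shuffles, where $\Pr[g=d]=n_i^{-1}(1-1/n_i)^d$ for $d\ge0$.
\item[(b)] Redraw each entry of $s^i$ uniformly, independently with probability
$\eps^2$.
\item[(c)] Draw $y^1,\dots,y^{i-1}$ uniformly. Go through the positions $x$ of
the chosen $(i-1)$-cell. At each of them, draw $(s^l)_{l\ne i}$ from its
conditional law under $\mu$ given $x$ and $s^i$, and visit the state $(x,u,y,s)$.
\item[(d)] Repeat (b).
\item[(e)] Repeat (a), with a new number $g'$ of shuffles.
\item[(f)] For each $j$, replace $(y^i_j,s^i_j)$ by a uniformly random pair whose
countdown is smaller by one, modulo $K_i$.
\end{enumerate}

\begin{obs}\label{obs:stat}
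The memory evolves independently of the choice of positions, and every operation
preserves its law. So each evader visits each state $z$ with probability
$L\mu(z)$.
\end{obs}

\begin{obs}\label{obs:markov}
A state determines the evader's route, his current cells, his memory and the
vectors $y^1,\dots,y^{i-1}$. So the states he visits form a Markov chain. There
are $O(|U|)$ states for fixed $k,\eps,R$. If $A$ is the matrix of one shuffle,
then (a) has matrix $n_i^{-1}(I-(1-1/n_i)A)^{-1}$. Thus all transition
probabilities are rational and can be computed in polynomial time.
\end{obs}

\step{Step 5: The network and the budget.}
Let $p_i(z,z')$ be the probability that the trajectory of evader $i$ contains the
move from $z$ to $z'$. Let $Z$ be the number of states plus the number of triples
$(i,z,z')$ with $p_i(z,z')>0$. Put
\[
H=Z/\eps,\qquad B=(1+6k\eps)H .
\]
The graph has a target $t$, it has $\lceil HL\mu(z)\rceil$ \emph{copies} of each
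state $z$, and it has $\lceil Hp_i(z,z')/\eps\rceil$ \emph{relays} for each
triple. Evader $i$ simulates his chain. He visits a state by going to a uniformly
random copy of it. Between $z$ and $z'$ he passes through a uniformly random
relay of $(i,z,z')$. After his last state he moves to $t$. This defines
$\mathbf a^{(i)}$, $\mathbf M^{(i)}$ and the edges. The graph has polynomial
size, and it is acyclic because positions increase. Give every evader weight
$1/k$.

\begin{claim}\label{cl:yes}
If the game has value at least $1-\delta$, the instance is perfectly
interdictable.
\end{claim}

\noindent\emph{Justification:} Let $\ell$ be an optimal labeling. Call a state
$z=(x,u,y,s)$ \emph{ringing} if $j=\ell(u)$ rings at it. The ringing states have
$\mu$-measure $1/L$.

Fix an evader $i$. Let $b\in\{0,\dots,K_i-1\}$ be the index of the $i$-cell of
$x$ within its $i$-route, and let $c$ be the countdown of $(y^i_j,s^i_j)$ for
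$j=\ell(u)$. Call $z$ \emph{early} if
\[
\bigl(c=0\text{ and }s^i_j>r_i(x)\bigr)\qquad\text{or}\qquad 1\le c\le K_i-1-b .
\]
Call it \emph{late} if it is neither early nor ringing. Let $Q$ consist of all
copies of ringing states, together with all relays of triples $(i,z,z')$ in which
$z$ is early and $z'$ is late for evader $i$.

The first state of a trajectory has $b=0$ and $r_i=0$, so it is not late. The
last has $b=K_i-1$ and $r_i=N_{i-1}-1$, so it is not early. Thus a trajectory
with no ringing state contains a move from early to late. This shows that
$\langle J(Q)\rangle=1$.

It remains to count. Within operation (c), the numbers $b$, $c$ and $s^i_j$ are
fixed while $r_i$ increases by one at each move, so no move leads from early to
late. At the last state of round $b$, being early means $1\le c\le K_i-1-b$.
Suppose that the following operations (d), (e), (a) and (b) do not alter the
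countdown at the coordinate labeling the current vertex. Then the next state has
countdown $c-1$ and $r_i=0$, so it is not late.

Operation (b) or (d) alters that countdown only if it redraws the entry and the
old or the new value is below $N_{i-1}$. This has probability at most
$2\eps^2/K_i$. A shuffle alters it only if one of its two edges is unsatisfied or
the coordinate is redrawn. Each of the two edges is distributed as a random edge,
so this has probability at most $2\delta+\gamma\le3\gamma$, independently of $g$
and $g'$. Since $\E g\le n_i$, the expected number of moves of evader $i$ from
early to late is at most
\[
K_i\Bigl(\frac{4\eps^2}{K_i}+2n_i\cdot3\gamma\Bigr)\le5\eps^2 .
\]
Rounding up adds at most $Z=\eps H$ nodes in total. Therefore
$|Q|\le H+5k\eps H+\eps H\le B$. \hfill$\diamond$

\medskip
From now on suppose that the game has value at most $\delta$. Fix a set $Q$ and
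put $\lambda=|Q|/B$. There is nothing to prove if $\lambda\ge k$, so assume
$\lambda<k$. Let $f(z)$ be the fraction of the copies of $z$ that lie in $Q$.
Then
\begin{equation}\label{eq:kappa}
\kappa:=L\,\E_\mu f\le|Q|/H=\lambda+O(\eps).
\end{equation}
For $1\le i\le k$ and an $i$-cell $C$, define
\begin{gather*}
F_C(Y^i,s^i)=\E_\mu[f\mid x\in C,\ Y^i,\ s^i],\qquad
\bar F_C(Y^i)=\E_\mu[f\mid x\in C,\ Y^i],\\
f_C=\E_\mu[f\mid x\in C].
\end{gather*}
Summing over all $i$-cells gives
\begin{equation}\label{eq:cells}
\sum_C\frac{N_i}{m_k}f_C=\kappa .
\end{equation}
Let $A$ now denote the Markov operator of a shuffle on functions of $Y^i$, and
put
\[
h_C=\sum_{d\ge0}n_i^{-1}(1-1/n_i)^dA^d\bar F_C .
\]
By stationarity, $\E h_C=f_C$. Call a state \emph{$i$-heavy} if
$h_C(Y^i)>\eta_i$, where $C$ is the $i$-cell containing its position. These are
the states at which $Q$ may act as a barrier against evader $i$.

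\begin{claim}\label{cl:heavy}
For $l\ne i$, evader $l$ visits an $i$-heavy state with probability at most
$2\eps\kappa$.
\end{claim}

\noindent\emph{Justification:} Condition on the positions of evader $l$, and let
$C$ be an $i$-cell that he enters. The values of $Y^i$ at his states in $C$ occur
among $Y_0,\dots,Y_T$, where $(Y_d)_{d\ge0}$ is a stationary chain with operator
$A$, and $T$ is independent of this chain with $\E T\le n_i$. Indeed, if $l>i$,
all these states belong to one execution of (c), and we can take $T=0$. If $l<i$,
then $Y^i$ is part of his memory and only shuffles change it. In that case let
$T$ be the number of shuffles in his rounds within $C$, so that
$\E T\le2Ln_l\le n_i$.

The definition of $h_C$ gives $Ah_C-h_C=(Ah_C-\bar F_C)/n_i\le Ah_C/n_i$. Let
$\tau$ be the first $d$ with $h_C(Y_d)>\eta_i$, or $T$ if that is smaller.
Summing the expected increments of $h_C(Y_d)$ up to time $\tau$, we get
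\[
\eta_i\Pr\Bigl[\max_{d\le T}h_C(Y_d)>\eta_i\Bigr]\le\E h_C(Y_\tau)
\le f_C+\frac1{n_i}\E\sum_{d<T}(Ah_C)(Y_d)\le2f_C .
\]
By Observation~\ref{obs:routes}, \eqref{eq:cells} and \eqref{eq:const}, the
probability in the claim is at most
\[
\sum_C\frac{N_i}{m_im_k}\cdot\frac{2f_C}{\eta_i}
=\frac{2\kappa}{m_i\eta_i}\le2\eps\kappa .
\]
\hfill$\diamond$

\medskip
The next claim says that, away from $i$-heavy states, the sensors look thinly
scattered to evader $i$, even when his memory is known at both ends of a round.
It is the only place where the low value of the game is used.

\begin{claim}\label{cl:light}
Consider a round of evader $i$ in a given $i$-cell $C$, and let $(Y^*,s^*)$ be
his memory during \textup{(c)}. Put
$F(Y,s)=F_C(Y,s)\,\mathbf 1[h_C(Y)\le\eta_i]$ and
\[
P=\E\bigl[F(Y^*,s^*)\bigm|
\text{the memories before \textup{(a)} and after \textup{(e)}}\bigr].
\]
If $\delta$ is small enough in terms of $k$ and $\eps$, then
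$\E P^2\le2\eta_i^{2\beta-1}f_C+6\zeta$.
\end{claim}

\noindent\emph{Justification:} Conditioning on more information can only
increase the second moment of a conditional expectation. Reveal the total number
$\nu=g+g'$ of shuffles and the successive values $Y_0,\dots,Y_\nu$ of $Y^i$.
Reveal also the permutations $\Pi_0,\dots,\Pi_\nu$, where $\Pi_d$ is the
rearrangement of coordinates made by the first $d$ shuffles.

Index the entries of $s^i$ by the places they had at the start of the round. The
noise in (b) and (d) treats all coordinates alike, so with this indexing the
evolution of $s^i$ is independent of $g$, $g'$ and the shuffles. In this
indexing, reveal $s^i$ before (b) and after (d), the set of entries redrawn in
both (b) and (d), and the entries of $s^*$ outside that set.

The revealed data determine both memories. Given the data, $g$ is uniform on
$\{0,\dots,\nu\}$, and the hidden entries of $s^*$ are uniform and independent of
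$g$. Let $(g_1,s_1)$ and $(g_2,s_2)$ be two conditionally independent samples of
$(g,\Pi_g^{-1}s^*)$. Then
\[
\E P^2\le\E\bigl[F(Y_{g_1},\Pi_{g_1}s_1)\,F(Y_{g_2},\Pi_{g_2}s_2)\bigr].
\]
Each entry is hidden with probability $\eps^4$, so $s_1$ and $s_2$ are
$\rho$-correlated. They are independent of the shuffles and of $g_1,g_2$. With
$\theta=1-1/n_i$ we have $\Pr[\nu=n]=(n+1)n_i^{-2}\theta^n$, and hence
\[
\Pr\bigl[|g_1-g_2|=d\bigr]\le\sum_{n\ge d}(n+1)n_i^{-2}\theta^n\cdot\frac2{n+1}
=2\Pr[g=d].
\]
The chain of shuffles is stationary and independent of $(\nu,g_1,g_2)$. It
follows that
\begin{equation}\label{eq:W}
\E P^2\le2\sum_{d\ge0}\Pr[g=d]\,W_d,\qquad
W_d:=\E\bigl[F(Y_0,s_1)\,F(Y_d,\Pi_ds_2)\bigr].
\end{equation}
For $d=0$ we simply use $\Pr[g=0]\,W_0\le1/n_i\le\zeta$.

Let $d\ge1$. Apply (F2) with $\Omega=\{0,\dots,L-1\}$ and the constants
$\rho,\zeta$ of Step~1. Write $\Lambda(Y)$ for the list of $F(Y,\cdot)$, and
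$\bar F(Y)$ for its mean. Then
\begin{equation}\label{eq:Wd}
W_d\le\E\bigl[(\bar F(Y_0)\bar F(Y_d))^\beta\bigr]+\zeta
+\Pr\bigl[\Pi_d(\Lambda(Y_0))\cap\Lambda(Y_d)\ne\emptyset\bigr].
\end{equation}

To bound the last term, let $u_d$ be the vertex in $Y_d$. Let $a_j(u)$ be the
probability that $j\in\Lambda(Y^i)$ when the vertex is $u$ and $y^i,\dots,y^k$
are uniform. Thus $\sum_ja_j(u)\le D$. Given the edges used by the shuffles, the
$y$-part of $Y_d$ is $(1-\gamma)^d$-correlated with the rearranged $y$-part of
$Y_0$. By a union bound, (F1) and \eqref{eq:holder}, the last term of
\eqref{eq:Wd} is at most
\begin{equation}\label{eq:lists}
\E\sum_j\bigl(a_j(u_0)\,a_{\Pi_d(j)}(u_d)\bigr)^{\beta'}
\le\Bigl(\E\sum_ja_j(u_0)\,a_{\Pi_d(j)}(u_d)\Bigr)^{2\beta'-1}D^{2-2\beta'} .
\end{equation}

Let $e=(u_0,v)$ be the first edge used, and write $\Pi_d=\Pi'\circ\pi_e$. Given
$v$, the pair $(\Pi',u_d)$ is independent of $e$. Put
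$a'_j(v)=\E[a_{\Pi'(j)}(u_d)\mid v]$, so that $\sum_ja'_j(v)\le D$. Label the
vertices independently at random, giving label $j$ to $u\in U$ with probability at
least $a_j(u)/D$, and to $v\in U'$ with probability at least $a'_j(v)/D$. No
labeling satisfies more than a $\delta$ fraction of the edges, so
\[
\E\sum_ja_j(u_0)\,a_{\Pi_d(j)}(u_d)
=\E\sum_ja_j(u_0)\,a'_{\pi_e(j)}(v)\le D^2\delta .
\]
Hence \eqref{eq:lists} is at most $D^2\delta^{2\beta'-1}$. The numbers $D$ and
$\beta'$ depend only on $i$ and the constants of Step~1. We now fix
$\delta\le\gamma$ so small that $D^2\delta^{2\beta'-1}\le\zeta$ for every $i$.

Substituting in \eqref{eq:W} gives
$\E P^2\le2\,\E[(\bar F(Y_0)\bar F(Y_g))^\beta]+6\zeta$. Now $\bar F\le\bar F_C$,
and $\bar F$ vanishes wherever $h_C>\eta_i$. Therefore $\E\bar F\le f_C$ and
\[
\E[\bar F(Y_0)\bar F(Y_g)]\le\E[\bar F(Y_0)\,h_C(Y_0)]\le\eta_if_C .
\]
By \eqref{eq:holder},
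$\E[(\bar F(Y_0)\bar F(Y_g))^\beta]\le(\eta_if_C)^{2\beta-1}f_C^{2-2\beta}
=\eta_i^{2\beta-1}f_C$. \hfill$\diamond$

\begin{claim}\label{cl:no}
$1-\langle J(Q)\rangle\ge\varphi_k(\lambda)-O(\eps)$.
\end{claim}

\noindent\emph{Justification:} Let $f_0$ agree with $f$ on the states that are
not $i$-heavy for any $i$, and vanish elsewhere. For $1\le i\le k$, let $f_i$
agree with $f$ on the states that are $i$-heavy and not $l$-heavy for any
$l\ne i$, and vanish elsewhere. Put $\kappa_i=L\,\E_\mu f_i$. The supports are
disjoint, so
\begin{equation}\label{eq:split}
\kappa_0+\kappa_1+\dots+\kappa_k\le\kappa .
\end{equation}
Let $\sigma_i=\E\prod_z(1-f_0(z)-f_i(z))$, where the product runs over the states
visited by evader $i$.

This evader passes through any given relay with probability at most $\eps/H$. So
relays capture him with probability at most $\eps|Q|/H=O(\eps)$. Given his
states, he avoids the sensors on their copies with probability
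$\prod_z(1-f(z))$. By Claim~\ref{cl:heavy}, except with probability $O(\eps)$ we
have $f=f_0+f_i$ along his whole trajectory. Therefore
\begin{equation}\label{eq:sigma}
1-J^{(i)}(Q)\ge\sigma_i-O(\eps).
\end{equation}

Let $\Psi:[0,1]\to[0,k]$ be the inverse of $\varphi_k$ on $[0,k]$. It is convex
and decreasing, and
\[
\Psi(ab)\le\Psi(a)+\Psi(b),\qquad \Psi(1-q)\le-\ln(1-q),\qquad\Psi(1-q)\le kq .
\]
The first inequality holds because $\ln\varphi_k$ is concave on $[0,k)$ and
vanishes at $0$. The second holds because $\varphi_k(\lambda')\le e^{-\lambda'}$
for all $\lambda'\ge0$, and the third by convexity. We deduce that whenever
$q\in[0,1]$ and $q\le q'+q''$ with $q',q''\ge0$,
\begin{equation}\label{eq:psi}
\Psi(1-q)\le\frac{q'+kq''}{1-\eps}+\frac{k\,(q')^2}{\eps^2}.
\end{equation}
Indeed, if $q'>\eps$, the last term exceeds $k$. If $q'\le\eps$, then
\[
1-q\ge(1-q')\bigl(1-\min\{1,q''/(1-q')\}\bigr),
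\]
and the three inequalities give $\Psi(1-q)\le(q'+kq'')/(1-q')$.

Condition on the route of evader $i$, and on his memories before (a) and after
(e) in every round. The rounds are then independent, and the law of each depends
only on its cell and its own two memories. Let $1-q_b$ be the conditional
expectation of $\prod(1-f_0-f_i)$ over the states of round $b$. Then
$\sigma_i=\E\prod_b(1-q_b)$. Let $q'_b$ and $q''_b$ be the conditional
expectations of $\sum f_0$ and $\sum f_i$ over the same states. Then
$q_b\le q'_b+q''_b$, and Observation~\ref{obs:stat} gives
\[
\E\sum_bq'_b=\kappa_0,\qquad\E\sum_bq''_b=\kappa_i .
\]

In a round in the cell $C$, the expected sum of $f$ given the memory $(Y^*,s^*)$
is $N_{i-1}F_C(Y^*,s^*)$. Since $f_0$ vanishes on $i$-heavy states,
$q'_b\le N_{i-1}P$, with $P$ as in Claim~\ref{cl:light}. Each $i$-cell lies on
the route with probability $m_i/m_k$. So that claim, \eqref{eq:cells} and
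\eqref{eq:const} yield
\begin{align*}
\E\sum_b(q'_b)^2
&\le N_{i-1}^2\sum_C\frac{m_i}{m_k}\bigl(2\eta_i^{2\beta-1}f_C+6\zeta\bigr)\\
&=2N_{i-1}\eta_i^{2\beta-1}\kappa+6N_{i-1}^2K_i\zeta\le(2\kappa+6)\eps^3 .
\end{align*}
Jensen's inequality and \eqref{eq:psi} now give
\[
\Psi(\sigma_i)\le\E\,\Psi\Bigl(\prod_b(1-q_b)\Bigr)\le\E\sum_b\Psi(1-q_b)
\le\kappa_0+k\kappa_i+O(\eps).
\]
Average over $i$, and use convexity, \eqref{eq:split} and \eqref{eq:kappa}:
\[
\Psi\Bigl(\frac1k\sum_i\sigma_i\Bigr)\le\kappa_0+\sum_{i=1}^k\kappa_i+O(\eps)
\le\lambda+O(\eps).
\]
As $\varphi_k$ is nonincreasing and $1$-Lipschitz, this means that
$\frac1k\sum_i\sigma_i\ge\varphi_k(\lambda)-O(\eps)$. Together with
\eqref{eq:sigma}, this proves the claim. \hfill$\diamond$

\medskip
Claims~\ref{cl:yes} and~\ref{cl:no} are the YES and NO cases. The last sentence
of the theorem follows because $\varphi_2(1)=1/e$. \qed

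\begin{cor}\label{cor:tight}
Assume \textup{(UG)} and $\mathrm P\ne\mathrm{NP}$. Fix $k\ge2$, a rational
$\lambda\ge0$ and $\eps>0$. No polynomial-time algorithm finds, on every
perfectly interdictable instance with $k$ evaders, a lottery with
\[
\E|Q|\le\lambda B\qquad\text{and}\qquad
\E\langle J(Q)\rangle\ge1-\varphi_k(\lambda)+\eps .
\]
In particular, none finds a single set with these properties.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} with an error smaller than $\eps/2$. Since
$\varphi_k$ is convex and nonincreasing, in the NO case every lottery with
$\E|Q|\le\lambda B$ has $\E\langle J(Q)\rangle\le1-\varphi_k(\lambda)+\eps/2$. A
lottery can be evaluated in polynomial time, so the algorithm would separate the
two cases.
\end{proof}

\section{Discussion}

The hard instances are quite restricted: (1) two evaders suffice, with equal
weights and the same target; (2) all sensors are perfect and cost the same; (3)
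the network is acyclic; and (4) every trajectory has the same length, which
depends only on $k$ and $\eps$. The theorem also holds for sensors on edges, by
the usual splitting of each node into an edge \cite{GHP}. A sensor on any other
edge can be moved back to the split edge that precedes it without losing a
capture.

Given (UG) and P$\ne$NP, Lemma~\ref{lem:alg} and Corollary~\ref{cor:tight}
describe what is lost when a second evader appears. Suppose $B$ sensors suffice.
Against one evader, a minimum cut finds them. Against two, the best guarantee of
an efficient algorithm is about $63\%$ with $B$ sensors and about $82\%$ with
$1.5B$ sensors on average, and certainty requires the full factor of $2$. Against
$k$ evaders, the greedy guarantee cannot be improved until the number of sensors
exceeds $(k-1)B$.

Two questions are not settled here. For $k-1<\lambda<k$, the hardness applies to
single sets of $\lambda B$ sensors, but the matching algorithm meets the budget
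only on average. The best guarantee under a strict budget in this range might be
lower than $1-\varphi_k(\lambda)$. Also, the networks of \cite{GA} are planar
once the target is deleted, while our construction has no such guarantee. It
would be interesting to know whether planarity allows a ratio better than
$1-1/e$.

\begin{thebibliography}{99}

\bibitem{BK}
N.~Bansal and S.~Khot.
Optimal long code test with one free bit.
In \emph{Proc. FOCS}, 2009.

\bibitem{BKX}
O.~Berman, D.~Krass, and C.~W. Xu.
Locating flow-intercepting facilities: New approaches and results.
\emph{Annals of Operations Research}, 60:121--143, 1995.

\bibitem{CM}
C.~Chekuri and V.~Madan.
Approximating multicut and the demand graph.
In \emph{Proc. SODA}, 2017. arXiv:1607.07200.

\bibitem{DMR}
I.~Dinur, E.~Mossel, and O.~Regev.
Conditional hardness for approximate coloring.
\emph{SIAM J. Comput.}, 39(3):843--873, 2009.
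Theorem numbering as in arXiv:cs/0504062.

\bibitem{Feige}
U.~Feige.
A threshold of $\ln n$ for approximating set cover.
\emph{J. ACM}, 45(4):634--652, 1998.

\bibitem{GA}
A.~Gutfraind and K.~Ahmadizadeh.
Markovian network interdiction and the four color theorem.
arXiv:0911.4322, 2009.

\bibitem{GHP}
A.~Gutfraind, A.~Hagberg, and F.~Pan.
Optimal interdiction of unreactive Markovian evaders.
In \emph{Proc. CPAIOR}, 2009. arXiv:0903.0173.

\bibitem{JG}
M.~P. Johnson and A.~Gutfraind.
Evader interdiction and collateral damage.
arXiv:1108.0894, 2011.

\bibitem{KKT}
D.~Kempe, J.~Kleinberg, and \'E.~Tardos.
Maximizing the spread of influence through a social network.
In \emph{Proc. KDD}, 2003.

\bibitem{Khot}
S.~Khot.
On the power of unique 2-prover 1-round games.
In \emph{Proc. STOC}, 2002.

\bibitem{KKMO}
S.~Khot, G.~Kindler, E.~Mossel, and R.~O'Donnell.
Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?
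\emph{SIAM J. Comput.}, 37(1):319--357, 2007.

\bibitem{Lee}
E.~Lee.
Improved hardness for cut, interdiction, and firefighter problems.
In \emph{Proc. ICALP}, 2017. arXiv:1607.05133.

\bibitem{LT}
P.~Liu and B.~Tao.
Algorithms and complexity of influence maximization on directed acyclic graphs.
arXiv:2606.00585, 2026.

\bibitem{MOO}
E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz.
Noise stability of functions with low influences: invariance and optimality.
\emph{Ann. of Math.}, 171(1):295--341, 2010.

\bibitem{NWF}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
An analysis of approximations for maximizing submodular set functions I.
\emph{Math. Programming}, 14:265--294, 1978.

\bibitem{OD}
R.~O'Donnell.
\emph{Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem{UGT}
OpenAI.
The Unique Games Theorem.
Preprint, September 2026. \url{https://github.com/openai/math}.

\bibitem{Svensson}
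O.~Svensson.
Hardness of vertex deletion and project scheduling.
\emph{Theory of Computing}, 9:759--781, 2013.

\end{thebibliography}

\end{document}
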